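\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\bm X}\newcommand{\Z}{\bm Z}\newcommand{\U}{\bm U}
\newcommand{\x}{\bm x}\newcommand{\y}{\bm y}\newcommand{\z}{\bm z}
\newcommand{\ba}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\bt}{\bm t}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bn}{\bm\nu}
\newcommand{\bth}{\bm\theta}
\newcommand{\pk}[1]{\mathbf P\{#1\}}
\newcommand{\Pn}{\mathbf P_n}
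\newcommand{\oF}{\overline F}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}\newcommand{\cK}{\mathcal K}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\newcommand{\proofof}[2]{\bigskip\noindent\textsc{Proof of #1}~\ref{#2}. }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1} }
\newcommand{\QED}{\hfill$\Box$}

\title{Competing Dominating Points in the Exact Tail Asymptotics\\ of Dirichlet Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X=A^\top R\U$, where $A$ is a fixed matrix, $\U$ is a symmetrised Dirichlet vector in $\R^k$ with parameter $\bm\alpha$, and $R$ is an independent unbounded radius in the Gumbel max-domain of attraction. We find the exact asymptotics of $\pk{\X>\bt_n}$ for non-negative thresholds tending to infinity, under a regularity condition which every such sequence satisfies along a subsequence. The answer is a finite sum of explicit terms, each attached to a point at which some coordinates of $R\U$ may be forced to vanish. The quadratic-programming minimiser need not supply the largest term. We prove that it determines the conditional radius on the Gumbel scale, for all matrices, radial laws and positive thresholds, if and only if $\sum_{i\in S}(1-2\alpha_i)<1$ whenever $|S|\le k-2$. The same condition characterises the universal validity of the exponential overshoot law in its usual normalisation. For non-singular $A$, a fractional rank condition is necessary and sufficient for the Dirichlet and elliptical conditional laws to be mutually contiguous along all thresholds with comparable components.
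\end{abstract}

\section{Introduction}
Let $\Z=R\U$ be a random vector in $\R^k$, $k\ge2$, whose direction $\U$ has the symmetrised Dirichlet distribution of Fang and Fang \cite{FF} with parameter $\bm\alpha$. The radius $R$ is independent of $\U$, and its distribution function $F$ is in the Gumbel max-domain of attraction with scaling function $w$. Given a $k\times d$ matrix $A$, we put $\X:=A^\top\Z$ and ask for the exact rate of decay of
\[
 \pk{\X>\bt_n}=\pk{X_1>t_{n,1},\ldots,X_d>t_{n,d}},\qquad |\bt_n|\to\infty .
\]

For Gaussian vectors this problem goes back to Savage \cite{Savage}; see \cite{HH03}, and \cite[Section~3]{G26} for a recent locally uniform version. Elliptical vectors are treated in \cite{H07}, and bivariate polar models in \cite{FS}. In the Gaussian and elliptical cases the rate is governed by the quadratic programme
\begin{equation}\label{eq:qp}
 \text{minimise }|\z|^2\text{ subject to }A^\top\z\ge\bt .
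\end{equation}
Write $\z^*=\z^*(\bt)$ for its solution and $r=r(\bt):=|\z^*|$. The probability equals $\pk{R>r}$ times a local factor computed at $\z^*$, and conditionally on the event, $R-r$ is of order $1/w(r)$. In the language of Ney \cite{Ney}, $\z^*$ is the dominating point.

Hashorva \cite{H} established this picture for Dirichlet directions and non-singular $A$. He also showed that the overshoot of the smallest component is asymptotically exponential and independent of its location; see \cite{HN} for Gaussian counterparts. His theorem has two restrictions. The thresholds must follow a fixed ray on prescribed local scales, and the singular factors of the angular density must satisfy a rank condition. Example~3.7 of \cite{H} shows that a logarithm can appear without the latter, and it is noted there that a sharper condition calls for a uniform treatment of moving hyperplanes.

In this paper we remove both restrictions, and find that the dominating-point picture itself can then fail. Our main result, Theorem~\ref{th:main}, has the form
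\begin{equation}\label{eq:shape}
 \pk{\X>\bt_n}\sim\sum_\chi \Psi_{\chi,n}\,\pk{R>r_{\chi,n}} .
\end{equation}
The sum is finite. Each $r_{\chi,n}$ is the least norm of a point which satisfies some of the constraints in \eqref{eq:qp} with equality and has a prescribed, possibly empty, set of zero coordinates. Each $\Psi_{\chi,n}$ is an explicit product of powers, logarithms and convergent integrals. The formula holds for every $\bm\alpha$, every fixed $A$ for which the events are possible, and every Gumbel radius with infinite endpoint. The thresholds are non-negative, and we assume only that finitely many quantities formed from them converge. This can always be arranged by passing to a subsequence.

A point with extra zero coordinates lies further out than $\z^*$, but the poles of the angular density can more than repay this cost. In Example~\ref{ex:two}, which has four independent factors, its term exceeds that of $\z^*$ by a power of $r$. Theorem~\ref{th:alpha} decides for which $\bm\alpha$ this can happen. The variable $w(r)(R-r)$ is conditionally tight for all $A$, $F$ and positive thresholds if and only if
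\begin{equation}\label{eq:alpha}
 \sum_{i\in S}(1-2\alpha_i)<1\qquad\text{for every }S\subset\{1,\ldots,k\}\text{ with }|S|\le k-2 .
\end{equation}
When \eqref{eq:alpha} fails, the numbers $\pk{R>r}$ and $w(r)$ no longer capture the influence of the radius on the joint tail, and the usual overshoot law can be false. Finally, for a given non-singular $A$, Theorem~\ref{th:ell} identifies the exact condition under which the comparison with the elliptical model holds along all thresholds with comparable components. It is a fractional version of the rank condition in \cite{H}.

Several ideas in the proof have a history elsewhere. Ordering linear forms by size underlies the power counting of Weinberg \cite{W} and Hepp \cite{Hepp}. Formula \eqref{eq:shape} resembles the expansion by regions of Beneke and Smirnov \cite{BS}; see \cite{SSS} for rigorous leading-order results with one small parameter. For a fixed hyperplane arrangement, the exponents of the associated volume asymptotics are computed in \cite{KW}, and volumes in subanalytic families are known to have a log-analytic structure \cite{CLR}. Here there are several scales with no algebraic relation between them, and $F$ is controlled only on intervals of length $O(1/w)$. We show by an averaging argument that finitely many such intervals carry the conditional law. A compactness argument then shows that every region with a divergent local integral can be discarded.

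Section~2 sets up the notation. Section~3 states the expansion and the elliptical comparison, with examples. Section~4 treats conditional limits and the criterion \eqref{eq:alpha}. The proofs are in Section~5, and auxiliary facts are in the appendix.

\section{Preliminaries}
Inequalities between vectors are componentwise and $|\z|$ is the Euclidean norm. For positive sequences, $x_n\ll y_n$ means $x_n/y_n\to0$, and $x_n\asymp y_n$ means that the ratio is bounded away from $0$ and $\infty$. We usually suppress the index $n$. Let $\bm\alpha\in(0,\infty)^k$ and put
\[
 \overline\alpha:=\sum_{i=1}^k\alpha_i,\qquad \beta_i:=2\alpha_i-1,\qquad
 \psi(\z):=\prod_{i=1}^k|z_i|^{\beta_i},\qquad
 c_{\bm\alpha}:=\frac{\Gamma(\overline\alpha)}{2\prod_{i}\Gamma(\alpha_i)} .
\]
The direction $\U$ has density $c_{\bm\alpha}\psi$ with respect to surface measure on the unit sphere. The columns of $A$ are $\ba_1,\ldots,\ba_d$, and $\oF:=1-F$. The following is assumed throughout.

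\medskip\noindent\textbf{Assumption A1.} The cone $\cK:=\{\z:A^\top\z>\bm0\}$ is non-empty. Further, $F(0)=0$, the upper endpoint of $F$ is infinite, and for a positive continuous function $w$
\[
 \lim_{u\to\infty}\oF(u+x/w(u))/\oF(u)=e^{-x},\qquad x\in\R .
\]

The condition on $\cK$ says only that our events have positive probability, and continuity of $w$ is no loss of generality. Thresholds satisfy $\bt_n\in[0,\infty)^d$ and $|\bt_n|\to\infty$, so that $r_n:=r(\bt_n)\asymp|\bt_n|$. We set $\cP_n:=\{\z:A^\top\z>\bt_n\}$ and
\[
 \sigma(u):=\sqrt{u/w(u)},\qquad g(u):=c_{\bm\alpha}\,u^{1-2\overline\alpha}\,w(u)\oF(u).
\]
Since $uw(u)\to\infty$, we have $1/w(u)\ll\sigma(u)\ll u$. For a unit vector $\bu\in\cK$ let $\rho_n(\bu):=\max_jt_{n,j}/\ba_j^\top\bu$, and let $\rho_n(\bu):=\infty$ if $\bu\notin\cK$. Then $\rho_n\ge r_n$ and
\begin{equation}\label{eq:rho}
 \{\X>\bt_n\}=\{R>\rho_n(\U)\}.
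\end{equation}

We treat coordinates and constraints together. For $e\in E:=\{1,\ldots,k+d\}$ define the affine function $\ell_e$, with gradient $\bn_e\neq\bm0$, by
\[
 \ell_i(\z):=z_i\quad(i\le k),\qquad \ell_{k+j}(\z):=\ba_j^\top\z-t_{n,j}\quad(j\le d).
\]
Call $B\subset E$ independent if the $\bn_e$, $e\in B$, are linearly independent. For such $B$ let $\z_B$ be the point of least norm in $\{\ell_e=0,\ e\in B\}$, and put $r_B:=|\z_B|$. The vector $\z_B$ is a linear function of $\bt_n$, and $\z_\emptyset=\bm0$.

\begin{de}\label{de:reg}
The sequence $\bt_n$ is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] Every $r_B$ converges in $[0,\infty]$. We write $\mathcal B$ for the family of $B$ with $r_B\to\infty$, and $\sigma_B:=\sigma(r_B)$.
\item[(R2)] Every number $\ell_e(\z_B)$ has eventually constant sign, possibly zero. Every vector $\z_{B'}-\z_{B''}$ is eventually zero, or is eventually non-zero and has a convergent direction.
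\item[(R3)] The ratio of any two of the \emph{reference scales}
\[
 \sigma_B,\qquad |\ell_e(\z_B)|,\qquad \sigma_B^2/|\z_{B'}-\z_{B''}|
 \qquad(B\in\mathcal B,\ e\in E,\ B''\subset B'\subset B)
\]
converges in $[0,\infty]$. Expressions eventually equal to $0$ or $\infty$ are left out.
\end{enumerate}
We then choose one reference scale from each $\asymp$-class, list them as $h_1\ll\cdots\ll h_{\bar p}$, and put $h_0:=0$.
\end{de}

By compactness, every sequence has a regular subsequence. If $w$ and the components of $\bt_n$ are logarithmico-exponential functions in the sense of Hardy, then $\bt_n$ itself is regular.

Fix a regular sequence. The terms of our expansion describe points $\z_B+s_1\x_1+\cdots+s_{m+1}\x_{m+1}$, with orthogonal vectors $\x_j$ of order one and scales $s_1\ll\cdots\ll s_{m+1}=\sigma_B$. They are specified by the following data.

\step{Levels.} Let $B_1,\ldots,B_m$ be non-empty sets which partition some $B\in\mathcal B$. Let $W_j$ be the span of the $\bn_e$ with $e\in B_1\cup\cdots\cup B_j$, and let $W_0:=\{\bm0\}$, $W_{m+1}:=\R^k$. Put $N_j:=W_j\cap W_{j-1}^\perp$ and let $\pr_j$ be the orthogonal projection on $N_j$. Then
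\[
 \pr_j\z_B=\z_{B_1\cup\cdots\cup B_j}-\z_{B_1\cup\cdots\cup B_{j-1}}\quad(j\le m),\qquad \pr_{m+1}\z_B=\bm0 .
\]
The \emph{level} of $e\in E$ is the least $j$ with $\bn_e\in W_j$.

\step{Positions.} Let $p_1\le\cdots\le p_{m+1}$ belong to $\{\frac12,1,\frac32,\ldots\}$, with no integer repeated, where $p_{m+1}$ is the integer for which $h_{p_{m+1}}\asymp\sigma_B$. If $p_j$ is an integer, level $j$ is \emph{pinned}; we then put $s_j:=h_{p_j}$ for $j\le m$, and $s_{m+1}:=\sigma_B$. Otherwise level $j$ is \emph{free}, and $s_j$ is any sequence with $h_{p_j-1/2}\ll s_j\ll h_{p_j+1/2}$.

\step{Offsets.} For $e$ of level $j$ put $q_e:=\lim\ell_e(\z_B)/s_j\in[-\infty,\infty]$. We call $e$ \emph{frozen} if $|q_e|=\infty$.

\begin{de}\label{de:cas}
The collection $\chi=(B_1,\ldots,B_m;p_1,\ldots,p_m)$ is a \emph{cascade} if for every $j\le m$
\begin{enumerate}
\item[(C1)] the limit $\bm\eta_j:=\lim s_j\pr_j\z_B/\sigma_B^2$ is finite;
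\item[(C2)] $B_j$ is the lexicographically first set of unfrozen indices of level $j$ whose gradients project to a basis of $N_j$.
\end{enumerate}
\end{de}

There are finitely many cascades, and (C2) merely prevents double counting. The limits exist by regularity. At a free level they do not depend on the choice of $s_j$, since there $q_e\in\{0,\pm\infty\}$ and $\bm\eta_j=\bm0$.

\section{Main Results}
Let $\chi$ be a cascade, and let $L_j$ be the set of unfrozen indices $i\le k$ of level $j$. For $\x\in N_j$ put
\[
 \phi_j(\x):=\prod_{i\in L_j}|q_i+x_i|^{\beta_i}
 \prod_{e>k\text{ of level }j}\bm1\{q_e+\bn_e^\top\x>0\}\times
 \begin{cases}e^{-\bm\eta_j^\top\x},&j\le m,\\ e^{-|\x|^2/2},&j=m+1,\end{cases}
\]
and set
\[
 \omega_j:=\dim N_j+\sum_{i\in L_j}\beta_i,\qquad \tau_j:=\int_{\Omega_j}\phi_j\in[0,\infty].
\]
At a pinned level, $\Omega_j$ is $N_j$ with Lebesgue measure. At a free level, it is the unit sphere of $N_j$ with surface measure. Zero-dimensional sets carry counting measure.

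We call $\chi$ \emph{admissible} if $0<\tau_j<\infty$ at every level and $\omega_j=0$ at every free level. Since $|L_1|\le\dim N_1$ and $\beta_i>-1$, we always have $\omega_1>0$. Hence $p_1\ge1$ for an admissible cascade. With $m_p$ the number of levels in position $p+\frac12$, define
\begin{equation}\label{eq:T}
 a_\chi:=g(r_B)\prod_{i\le k\text{ frozen}}|(\z_B)_i|^{\beta_i}\prod_{j\text{ pinned}}s_j^{\omega_j},
 \qquad
 T_\chi:=a_\chi\prod_{j=1}^{m+1}\tau_j\ \prod_{p=1}^{\bar p-1}\frac{\bigl(\log(h_{p+1}/h_p)\bigr)^{m_p}}{m_p!}.
\end{equation}

\begin{theo}\label{th:main}
Suppose that Assumption A1 holds, and let $\bt_n\in[0,\infty)^d$ be a regular sequence with $|\bt_n|\to\infty$. Then there is at least one admissible cascade, and
\begin{equation}\label{eq:main}
 \pk{\X>\bt_n}\sim\sum_{\chi\text{ admissible}}T_\chi,\qquad n\to\infty .
\end{equation}
\end{theo}

The sum may contain negligible terms, so the dominant cascades need not be known in advance. If all $\alpha_i\ge1/2$, then $\omega_j>0$ for $j\le m$, and the last product in \eqref{eq:T} equals one. This case includes Gaussian and elliptical vectors with a singular shape matrix.

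For the next result let $d=k$, let $A$ be non-singular and put $C:=(A^\top)^{-1}$. The solution of \eqref{eq:qp} is $\z^*(\bt)=A\bth(\bt)$, where $\bth(\bt)\ge\bm0$ is the vector of Lagrange multipliers. For $\bb\in(0,\infty)^k$ put
\[
 J(\bb):=\{j:\theta_j(\bb)=0\},\qquad
 L^-(\bb):=\{i:\ \alpha_i<1/2,\ z_i^*(\bb)=0,\ C_{ij}\ne0\text{ for some }j\in J(\bb)\}.
\]
The hypothesis of \cite[Theorem~3.1]{H} amounts to $\rank C_{S,J(\bb)}=|S|$ for all $S\subset L^-(\bb)$. We call $\bt_n$ \emph{interior} if $|\bt_n|\to\infty$ and $\min_jt_{n,j}\asymp|\bt_n|$. Let $\X^*$ be the elliptical vector obtained from $\X$ by setting all $\alpha_i=1/2$.

\begin{theo}\label{th:ell}
Suppose that Assumption A1 holds and $A$ is non-singular. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\bb\in(0,\infty)^k$ and every non-empty $S\subset L^-(\bb)$,
\begin{equation}\label{eq:FR}
 \sum_{i\in S}(1-2\alpha_i)<\rank C_{S,J(\bb)} .
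\end{equation}
\item[(ii)] Along every interior sequence, $\mathcal L(\X\mid\X>\bt_n)$ and $\mathcal L(\X^*\mid\X^*>\bt_n)$ are mutually contiguous.
\item[(iii)] Along every interior sequence, with $\delta_j:=\sigma(r_n)^2/(\sigma(r_n)+\theta_j(\bt_n))$,
\[
 \pk{\X>\bt_n}\asymp g(r_n)\prod_{j=1}^k\delta_j\ \prod_{i=1}^k\Bigl(|z_i^*(\bt_n)|+\sum_{j=1}^k|C_{ij}|\delta_j\Bigr)^{\beta_i}.
\]
\end{enumerate}
If (i) fails, the two conditional laws are asymptotically singular along some interior sequence.
\end{theo}

\begin{example}[The expansions of \cite{H}]\label{ex:source}
Take a regular sequence on a ray, and put $\lambda:=rw(r)$. In the setting and notation of \cite[Theorem~3.1]{H}, let $m=1$, let $N_1$ be spanned by the active constraints, and let $s_1=1/w(r)$. Then
\[
 \omega_1=|I|+\sum_{i\in L_I^0}\beta_i,\qquad \omega_2=|J|+\sum_{i\in L_J^0}\beta_i .
\]
The term $T_\chi$ is a constant times $\lambda^{1-\omega_1-\omega_2/2}\oF(r)$, which is the expansion given there.

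In \cite[Example~3.7]{H} this cascade has $\tau_2=\infty$ and is discarded. Its place is taken by cascades with $m=2$ and a free second level, where $N_2$ is spanned by $(1,1,0)^\top$. Here $\omega_2=1-\frac12-\frac12=0$, $\tau_1=3\sqrt2$ and $\tau_2=2\sqrt2$. The gaps between $1/w(r)$ and $\sigma(r)$ have total logarithmic length $\frac12\log\lambda+O(1)$. These terms therefore add up to $(1+o(1))6c_{\bm\alpha}\lambda^{-1}\log\lambda\,\oF(r)$, in agreement with \cite{H}.
\end{example}

\begin{example}[Two competing points]\label{ex:two}
Let $\bm\alpha=(\alpha,\alpha,\frac12,\frac12)^\top$ with $\alpha<\frac14$, and put $\gamma:=1-2\alpha\in(\frac12,1)$. Let $\Z$ have independent components, with density $c\,|z_1z_2|^{-\gamma}e^{-|\z|^2/2}$, so that $w(u)=u$. Take
\[
 X_1=Z_4+Z_1-Z_2,\qquad X_2=Z_4+Z_2-Z_3,\qquad X_3=Z_4+Z_3-Z_1
\]
and $\bt=(u,u-b,u+b)^\top$, where $u,b\to\infty$ and $b=O(\log u)$. The set $\{A^\top\z=\bt\}$ is the line $(x,x,x+b,u)$, $x\in\R$. The minimiser $\z^*$ lies at $x=-b/3$, while both poles of the density lie at $x=0$.

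Substitute $X_j=t_j+3\xi_j/u$ and $z_2=x$. Then $d\z=9u^{-3}d\bm\xi\,dx$ and $z_1=x+(2\xi_1-\xi_2-\xi_3)/u$. The Gaussian factor is asymptotically $\exp\{-u^2/2-\sum_j\xi_j-x^2-(x+b)^2/2\}$. The ranges $x=-b/3+O(1)$ and $x=O(1/u)$ carry the integral, and give
\[
 \pk{\X>\bt}\sim\frac{9c\,e^{-u^2/2}}{u^3}
 \Bigl[\sqrt{2\pi/3}\,(b/3)^{-2\gamma}e^{-b^2/3}+\kappa\,u^{2\gamma-1}e^{-b^2/2}\Bigr].
\]
Here $\kappa:=\mathbf E|2\xi_1-\xi_2-\xi_3|^{1-2\gamma}\int_\R|x(1+x)|^{-\gamma}dx$, with independent unit exponentials $\xi_j$. The two terms belong to cascades based at $\z^*$ and at $(0,0,b,u)^\top$.

The second term dominates when $b^2\le6(2\gamma-1)\log u$, and the first when $b^2\ge(6(2\gamma-1)+\ve)\log u$ for some $\ve>0$. Under the first term, the index of the smallest excess $X_j-t_j$ is asymptotically uniform. Under the second, its probabilities are proportional to $(12\alpha,\,1+16^\alpha,\,1+16^\alpha)$. The normalised Lagrange multipliers tend to $(\frac13,\frac13,\frac13)$ in both regimes.
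\end{example}

\section{Applications}
Each term of \eqref{eq:main} comes with a conditional law. For an admissible cascade put
\[
 \Z_\chi:=\z_B+\sum_{j=1}^{m+1}s_j\bm Y_j ,
\]
where $\bm Y_j$ has density $\phi_j/\tau_j$ on $\Omega_j$. The logarithms of the $m_p$ free scales in position $p+\frac12$ are now the order statistics of $m_p$ uniform points in $(\log h_p,\log h_{p+1})$. All the $\bm Y_j$ and all these points are independent.

\begin{korr}\label{co:law}
Under the assumptions of Theorem~\ref{th:main}, let $\widetilde\Z_n$ follow the mixture of the laws of the $\Z_\chi$ with weights proportional to $T_\chi$. Then the total variation distance between $\mathcal L(\U\mid\X>\bt_n)$ and $\mathcal L(\widetilde\Z_n/|\widetilde\Z_n|)$ tends to zero. If $F$ has a density asymptotic to $w\oF$, the same holds for $\mathcal L(\Z\mid\X>\bt_n)$ and $\mathcal L(\widetilde\Z_n)$. In either case
\[
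 \min_{\chi\text{ admissible}}\bigl\{w(r_B)|R-r_B|+|\Z-\z_B|/\sigma_B\bigr\}
\]
is tight conditionally on $\X>\bt_n$.
\end{korr}

Thus finitely many points always dominate. We now decide when their radii can all be replaced by $r_n$. Put $\lambda_n:=r_nw(r_n)$ and
\[
 \Psi_n(\lambda):=\mathbf E\exp\{-\lambda(\rho_n(\U)/r_n-1)\}.
\]
The function $\Psi_n$ depends on $A$, $\bm\alpha$ and the direction of $\bt_n$, but not on $F$.

\begin{theo}\label{th:alpha}
Fix $\bm\alpha\in(0,\infty)^k$. Each of the following statements holds for all $d$, all $A$ and $F$ satisfying Assumption A1, and all $\bt_n\in(0,\infty)^d$ with $|\bt_n|\to\infty$, if and only if \eqref{eq:alpha} holds.
\begin{enumerate}
\item[(a)] Conditionally on $\X>\bt_n$, the sequence $w(r_n)(R-r_n)$ is tight.
\item[(b)] $\pk{\X>\bt_n}\sim\Psi_n(\lambda_n)\oF(r_n)$.
\item[(c)] Conditionally on $\X>\bt_n$, the overshoot $\lambda_n(\min_jX_j/t_{n,j}-1)$ converges to the unit exponential law.
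\end{enumerate}
Under \eqref{eq:alpha}, the overshoot is asymptotically independent of the first index attaining the minimum. If \eqref{eq:alpha} fails, there are counterexamples with $A$ non-singular and $\bt_n/r_n\to(1,\ldots,1)^\top$. For (a) they exist for every $F$.
\end{theo}

\begin{remark}
Condition \eqref{eq:alpha} always holds for $k\le3$, so Example~\ref{ex:two} has the least possible dimension. For $k\ge4$ and equal parameters it reads $\alpha>(k-3)/(2k-4)$. The failure concerns the Gumbel scale: at first order, $R/r_n\to1$ in conditional probability for every $\bm\alpha$; see Lemma~\ref{le:rad}.
\end{remark}

\section{Proofs}
We write $\Pi_n:=\pk{\X>\bt_n}$, $\Pn:=\mathcal L(\Z\mid\X>\bt_n)$ and $\mu(d\z):=\psi(\z)d\z$. By Lemma~\ref{le:rad}, we may replace $F$ by a tail-equivalent law with density asymptotic to $w\oF$, and we do so unless stated otherwise. Then $\Z$ has density
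\begin{equation}\label{eq:dens}
 f(\z)=(1+o(1))\,\psi(\z)g(|\z|),\qquad|\z|\to\infty .
\end{equation}
We ignore the null set on which some $\ell_e$ vanishes.

\proofof{Theorem}{th:main}
We first compute the mass of the region described by a cascade. We then show that these regions cover almost all of $\Pn$, and that only the admissible ones matter.

\step{Step 1: the mass of a cascade.} Let $\chi$ be any cascade, admissible or not. Let $\Omega_j(M)$ be the set of $\x\in\Omega_j$ with $|\x|\le M$ and $|q_e+\bn_e^\top\x|\ge1/M$ for all unfrozen $e$ of level $j$. At the free levels write $s_j=e^{\xi_j}$. Let $\Delta(K)$ be the set of increasing families $(\xi_j)_{j\text{ free}}$ such that each $s_j$ lies in the gap prescribed by $p_j$, and the $\xi_j$ are at distance at least $K$ from each other and from all $\log h_p$. Put
\begin{gather*}
 \cR_\chi(M,K):=\Bigl\{\z_B+\sum_{j=1}^{m+1}s_j\x_j:\ \x_j\in\Omega_j(M),\ \bm\xi\in\Delta(K)\Bigr\},\\
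 \tau_\chi(M):=\prod_{j=1}^{m+1}\int_{\Omega_j(M)}\phi_j<\infty,\qquad
 \mathcal J_\chi(K):=\int_{\Delta(K)}\exp\Bigl(\sum_{j\text{ free}}\omega_j\xi_j\Bigr)d\bm\xi ,
\end{gather*}
with $\mathcal J_\chi:=1$ if no level is free.

Fix $M$ and any sequence $K_n\to\infty$. The following estimates are uniform on $\cR_\chi(M,K_n)$. We have $s_1\ll\cdots\ll s_{m+1}$. If $e$ has level $j$, then $\bn_e$ is orthogonal to $N_{j+1},\ldots,N_{m+1}$, so
\begin{equation}\label{eq:ell}
 \ell_e(\z)=\ell_e(\z_B)+s_j\bn_e^\top\x_j+o(s_j).
\end{equation}
Thus $\ell_e(\z)\sim\ell_e(\z_B)$ if $e$ is frozen, and $\ell_e(\z)\sim s_j(q_e+\bn_e^\top\x_j)$ otherwise. By orthogonality and (C1),
\begin{equation}\label{eq:norm}
 \frac{|\z|^2-r_B^2}{2\sigma_B^2}=\sum_{j=1}^m\bm\eta_j^\top\x_j+\frac{|\x_{m+1}|^2}2+o(1).
\end{equation}
Lebesgue measure on $N_j$ becomes $s_j^{\dim N_j}d\x_j$ at a pinned level and $s_j^{\dim N_j}d\x_j\,d\xi_j$ at a free level. Hence \eqref{eq:dens} and \eqref{eq:G} give
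\begin{equation}\label{eq:local}
 \bm1_{\cP_n}(\z)f(\z)\,d\z=(1+o(1))\,a_\chi\prod_{j=1}^{m+1}\phi_j(\x_j)d\x_j\prod_{j\text{ free}}e^{\omega_j\xi_j}d\xi_j .
\end{equation}
Integration yields
\begin{equation}\label{eq:mass}
 \Pi_n\,\Pn(\cR_\chi(M,K_n))=(1+o(1))\,a_\chi\,\tau_\chi(M)\,\mathcal J_\chi(K_n),
\end{equation}
where the right side is read as zero if $\tau_\chi(M)=0$. For admissible $\chi$, the number $\mathcal J_\chi(0)$ is the volume of a product of simplices, and equals the last product in \eqref{eq:T}.

\step{Step 2: the lower bound.} For large $n$ the sets $\cR_\chi(M,K_n)$ are pairwise disjoint. To see this, suppose that a point $\z$ lies in the regions of both $\chi$ and $\chi'$ for infinitely many $n$, and that the first $j-1$ levels of $\chi$ and $\chi'$ agree. By \eqref{eq:norm} and \eqref{eq:G}, $\sigma(|\z|)\sim\sigma_B\sim\sigma_{B'}$. By \eqref{eq:ell}, the number
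\begin{equation}\label{eq:eps}
 \ve_j:=\min\bigl(\{\sigma(|\z|)\}\cup\{|\ell_e(\z)|:\bn_e\notin W_{j-1}\}\bigr)
\end{equation}
satisfies $\ve_j\asymp s_j\asymp s_j'$. So level $j$ is the last level of both cascades or of neither, and $p_j=p_j'$. If it is not the last, then for both cascades its unfrozen indices are exactly the $e$ with $\bn_e\notin W_{j-1}$ and $|\ell_e(\z)|\asymp\ve_j$. These determine $W_j$, and (C2) gives $B_j=B_j'$. By induction $\chi=\chi'$.

Now let $K_n\to\infty$ so slowly that $K_n=o(\log(h_{p+1}/h_p))$ for $1\le p<\bar p$. Then $\mathcal J_\chi(K_n)\sim\mathcal J_\chi(0)$ for admissible $\chi$. Summing \eqref{eq:mass} over these $\chi$ and letting $M\to\infty$ gives $\limsup\sum T_\chi/\Pi_n\le1$.

\step{Step 3: typical points nearly minimise the norm in their own neighbourhood.} For $\z\in\cP_n$ write $\sigma=\sigma(|\z|)$ and put
\[
 Q(\z):=\{\y:\ |\y|\le\sigma,\ |\bn_e^\top\y|\le|\ell_e(\z)|\text{ for all }e\in E\},\qquad
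 D(\z):=\sigma^{-2}\max_{\y\in Q(\z)}\z^\top\y .
\]
We claim that for a constant $c_0=c_0(\bm\alpha)$ and all $M\ge1$
\begin{equation}\label{eq:D}
 \limsup_{n\to\infty}\Pn(D\ge2M)\le c_0e^{-M/2}.
\end{equation}

Consider the symmetric convex body $Q_M(\z):=\{\y\in\frac12Q(\z):|\z^\top\y|\le M\sigma^2\}$, and let $\z'\in\z+Q_M(\z)$. Then $\ell_e(\z')/\ell_e(\z)\in[\frac12,\frac32]$ for all $e$; in particular $\z'\in\cP_n$. Also $\bigl||\z'|^2-|\z|^2\bigr|\le(2M+1)\sigma^2$, so $\sigma(|\z'|)\sim\sigma$ uniformly by \eqref{eq:G}. Together with $|\z'-\z|\le\sigma/2$, this gives for large $n$
\begin{equation}\label{eq:engulf}
 Q_M(\z)\subset3Q_M(\z'),\qquad Q_M(\z')\subset3Q_M(\z).
\end{equation}

If $D(\z)\ge2M$, there is $\y_0\in Q_M(\z)$ with $\z^\top\y_0=M\sigma^2$. The set $-\frac34\y_0+\frac14Q_M(\z)$ occupies a fraction $4^{-k}$ of $Q_M(\z)$, and on it $\z^\top\y\le-M\sigma^2/2$. By \eqref{eq:dens} and \eqref{eq:G}, $f(\z+\y)\ge c\,e^{M/2}f(\z)$ on this set for large $n$, with $c=c(\bm\alpha)>0$. Therefore
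\[
 f(\z)\le\frac{4^ke^{-M/2}}{c}\int_{\cP_n}\frac{\bm1\{\z'-\z\in Q_M(\z)\}}{\vol Q_M(\z)}\,f(\z')\,d\z' .
\]
For fixed $\z'$, \eqref{eq:engulf} shows that the fraction under the integral is at most $3^k/\vol Q_M(\z')$ and vanishes unless $\z\in\z'+3Q_M(\z')$. Its integral over $\z\in\cP_n$ is thus at most $9^k$. Integrating the last display over $\{D\ge2M\}$ proves \eqref{eq:D}.

\step{Step 4: covering by cascades.} For the upper bound it suffices to show that every subsequence has a further subsequence along which $\liminf\sum T_\chi/\Pi_n\ge1$. Consider the list of numbers
\begin{equation}\label{eq:list}
 |\ell_e(\z)|\quad(e\in E),\qquad \sigma(|\z|),\qquad h_1,\ldots,h_{\bar p},
\end{equation}
and the finitely many variables $\zeta_n=|\log(x/x')|$ with $x,x'$ in this list. Along a subsequence, each $\zeta_n$ converges in law under $\Pn$ to some $\zeta$ with values in $[0,\infty]$. If $K_n\to\infty$ slowly enough, then $\limsup\Pn(\zeta_n\le2K_n)\le\pk{\zeta<\infty}$ for each of them. Also $\liminf\Pn(\zeta_n\le M)\ge\pk{\zeta<M}$. Let $G_n(M)$ be the set of $\z\in\cP_n$ at which $D(\z)\le M$ and no $\zeta_n$ lies in $(M,2K_n]$. With \eqref{eq:D} we obtain
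\begin{equation}\label{eq:good}
 \lim_{M\to\infty}\liminf_{n\to\infty}\Pn(G_n(M))=1 .
\end{equation}
We show that for each $M$ there is $M'$ such that, for large $n$,
\begin{equation}\label{eq:cover}
 G_n(M)\subset\bigcup_{\chi\text{ cascade}}\cR_\chi(M',K_n).
\end{equation}

Let $\z\in G_n(M)$ and $\sigma=\sigma(|\z|)$. All estimates below are uniform in $\z$. Write $x\approx x'$ if $|\log(x/x')|\le M$. For large $n$ this is an equivalence relation on the list \eqref{eq:list}, and inequivalent members differ by a factor exceeding $e^{2K_n}$.

Start from $W_0=\{\bm0\}$. Given $W_{j-1}$, define $\ve_j$ by \eqref{eq:eps}. If $\ve_j\approx\sigma$, stop and put $m:=j-1$. Otherwise let
\[
 E_j:=\{e:\ \bn_e\notin W_{j-1},\ |\ell_e(\z)|\approx\ve_j\},
\]
and let $W_j$ be spanned by $W_{j-1}$ and the $\bn_e$, $e\in E_j$. Let $B_j$ be the lexicographically first subset of $E_j$ whose gradients project to a basis of $N_j$. Put $p_j:=p$ if $\ve_j\approx h_p$, and otherwise let $p_j$ be the half-integer labelling the gap which contains $\ve_j$. The procedure stops because $\dim W_j$ increases, and $\ve_j\le e^{-2K_n}\ve_{j+1}$ for $j\le m$. It has finitely many possible outputs, so we may consider one which occurs for infinitely many $n$.

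Let $B:=\bigcup_jB_j$ and $\y_j:=\pr_j(\z-\z_B)$. For $e\in B_j$ we have $\ell_e(\z)=\bn_e^\top(\y_1+\cdots+\y_j)$, and these gradients provide coordinates on $N_j$. By induction, $|\y_j|\asymp\ve_j$ for $j\le m$.

Now let $j\le m+1$. Indices of level below $j$ have gradients orthogonal to $N_j$, and all other indices satisfy $|\ell_e(\z)|\ge\ve_j$. So $Q(\z)$ contains a centred ball of $N_j$ with radius of order $\ve_j$. Since $D(\z)\le M$, it follows that
\[
 \ve_j|\pr_j\z|=O(\sigma^2),\qquad j\le m+1 .
\]
For $j=m+1$ this says $|\y_{m+1}|=O(\sigma)$. For $j\le m$ it gives $\ve_j|\pr_j\z_B|=O(\sigma^2)$. Consequently
\[
 |\z|^2-r_B^2=\sum_{j=1}^{m+1}\bigl(2\y_j^\top\pr_j\z_B+|\y_j|^2\bigr)=O(\sigma^2).
\]
By \eqref{eq:G}, $r_B\sim|\z|$ and $\sigma_B\sim\sigma$. Hence $B\in\mathcal B$, the positions are ordered as required, and (C1) holds.

At the free levels take $s_j:=|\y_j|$, and at all levels put $\x_j:=\y_j/s_j$. Then $s_j\asymp\ve_j$, the $\x_j$ are bounded, $\bm\xi\in\Delta(K_n)$ for large $n$, and \eqref{eq:ell} holds. By \eqref{eq:ell}, an index $e$ of level $j\le m$ is unfrozen exactly when $|\ell_e(\z)|=O(\ve_j)$, that is, when $e\in E_j$. This proves (C2). Finally, for unfrozen $e$ of any level $j$, the inequality $|\ell_e(\z)|\ge\ve_j$ and \eqref{eq:ell} keep $|q_e+\bn_e^\top\x_j|$ away from zero. This proves \eqref{eq:cover}.

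\step{Step 5: inadmissible cascades carry no mass.} Let $\chi$ be a cascade which is not admissible. We show that $\Pn(\cR_\chi(M',K_n))\to0$. By \eqref{eq:mass} we may assume $\tau_\chi(M')>0$, so that all $\tau_j>0$.

Suppose that some $\tau_j=\infty$. Then $\tau_\chi(M'')\to\infty$ as $M''\to\infty$. Comparing \eqref{eq:mass} for $M'$ and $M''$ gives
\[
 \limsup_{n\to\infty}\Pn(\cR_\chi(M',K_n))\le\tau_\chi(M')/\tau_\chi(M''),
\]
which is arbitrarily small.

Otherwise $\omega_j\ne0$ at some free level. Shifting $\xi_j$ by $\operatorname{sign}(\omega_j)K_n/2$ maps $\Delta(K_n)$ into $\Delta(K_n/2)$. Hence $\mathcal J_\chi(K_n)\le e^{-|\omega_j|K_n/2}\mathcal J_\chi(K_n/2)$. Comparing \eqref{eq:mass} for $K_n$ and $K_n/2$ gives the claim.

For admissible $\chi$, the right side of \eqref{eq:mass} is at most $(1+o(1))T_\chi$. So \eqref{eq:cover} yields
\[
 \Pn(G_n(M))\le(1+o(1))\sum_{\chi\text{ admissible}}T_\chi/\Pi_n+o(1).
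\]
By \eqref{eq:good}, the sum is non-empty and $\liminf\sum T_\chi/\Pi_n\ge1$. \QED

\proofof{Theorem}{th:ell}
Given the direction, the radius has the same conditional law in the Dirichlet and the elliptical model. Contiguity and singularity are therefore properties of the conditional laws of the direction, and Lemma~\ref{le:rad} allows us to assume \eqref{eq:dens}.

Put $\gamma_i:=-\beta_i$ and $\gamma(S):=\sum_{i\in S}\gamma_i$. For an interior sequence and any $\varsigma=\varsigma_n>0$ set
\[
 \delta_j:=\frac{\varsigma^2}{\varsigma+\theta_j},\qquad
 l_i:=|z_i^*|+\sum_j|C_{ij}|\delta_j,\qquad
 V(\varsigma):=\prod_j\delta_j\prod_il_i^{\beta_i}.
\]
Substitute $z_i=z_i^*+\sum_jC_{ij}\delta_jy_j$. Then $\mu(d\z)=|\det C|\,V(\varsigma)\widehat\psi(\y)d\y$, where $\widehat\psi:=\prod_i|\widehat\ell_i|^{\beta_i}$ and $\widehat\ell_i:=z_i/l_i$. The coefficients of each affine function $\widehat\ell_i$ have absolute sum one. Hence $\log\widehat\psi$ is bounded in $L^1$ on bounded sets. With $\vartheta_j:=\theta_j/(\varsigma+\theta_j)$,
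\[
 H(\y):=\frac{|\z|^2-r_n^2}{2\varsigma^2}=\sum_j\vartheta_jy_j+\frac12\sum_i\Bigl(\sum_jC_{ij}(1-\vartheta_j)y_j\Bigr)^2 .
\]
In these coordinates $\cP_n$ contains $(0,\infty)^k$, and $\vartheta_jy_j\ge0$ on $\cP_n$ by complementary slackness. So, uniformly in $n$ and $\varsigma$, the function $H$ is bounded on bounded sets and the sets $\cP_n\cap\{H\le M\}$ are bounded.

\step{Under (i), $\widehat\psi$ is uniformly integrable on bounded sets, for every choice of $\varsigma_n$.} Passing to a subsequence, assume that the $\widehat\ell_i$ converge and that all $\delta_j/\delta_{j'}$ converge in $[0,\infty]$. Group the indices $j$ into $\asymp$-classes $J_1,J_2,\ldots$ in increasing order of $\delta_j$. A function $\widehat\ell_i$ with a constant limit tends to $\pm1$, and factors with $\beta_i\ge0$ are locally bounded. Let $S_0$ be the set of the remaining indices $i$. For $i\in S_0$, the limit of $\widehat\ell_i$ depends only on the variables of the last class on which row $i$ of $C$ is non-zero. Moreover, $z_i^*=O(\varsigma)$.

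Let $S\subset S_0$ be a non-empty set of rows with the same last class $J_p$, and put $J:=J_p\cup J_{p+1}\cup\cdots$. The limiting gradients of these $\widehat\ell_i$ have rank equal to $\rank C_{S,J}$. If $p=1$, this rank is $|S|>\gamma(S)$.

If $p>1$, let $I$ be the complement of $J$ and $\Theta:=\max_{j\in J}(\varsigma+\theta_j)$. Then $\Theta\ll\theta_j=O(r_n)$ for $j\in I$. From $\z^*=A\bth$ we get $A_{S,I}\bth_I=O(\Theta)$. Let $\bth'_I$ be the projection of $\bth_I$ on the kernel of $A_{S,I}$, and let $\bth'_J:=\bm0$. Then $\bth'=\bth+O(\Theta)$. So for large $n$ we have $\bth'_I>\bm0$ and, since $\bt_n$ is interior,
\[
 \bb:=A^\top A\bth'=A^\top\z^*+O(\Theta)>\bm0 .
\]
The optimality conditions give $\z^*(\bb)=A\bth'$. Thus $J(\bb)=J$ and $S\subset L^-(\bb)$, and \eqref{eq:FR} shows that the rank again exceeds $\gamma(S)$.

Different classes involve different variables, so the rank of the limiting gradients exceeds $\gamma(S)$ for every non-empty $S\subset S_0$. By Lemma~\ref{le:cited}(ii), for a small $\ve>0$ we can write $(1+\ve)^2(\gamma_i)_{i\in S_0}$ as a convex combination $\sum_Kc_K\bm1_K$, where the limiting gradients indexed by each $K$ are linearly independent. The arithmetic-geometric mean inequality gives
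\[
 \prod_{i\in S_0}|\widehat\ell_i|^{-(1+\ve)\gamma_i}\le\sum_Kc_K\prod_{i\in K}|\widehat\ell_i|^{-1/(1+\ve)} .
\]
An affine change of variables shows that each product on the right has bounded integrals over bounded sets. This proves the claim.

\step{(i) implies (ii) and (iii).} As $\varsigma_n$ was arbitrary, for large $n$ we have
\[
 \mu(\cP_n\cap\{|\z|^2\le r_n^2+2\varsigma^2\})=O(V(\varsigma))\quad\text{uniformly in }\varsigma>0 .
\]
Also $V(2\varsigma)\le c_1V(\varsigma)$, with $c_1$ depending only on $\bm\alpha$. From now on take $\varsigma=\sigma(r_n)$. By \eqref{eq:potter}, for every $K$ the set $\cP_n\cap\{4^l\le H<4^{l+1}\}$ has probability $O(c_1^l4^{-Kl})g(r_n)V(\varsigma)$, uniformly in $l\ge0$. On bounded sets,
\begin{equation}\label{eq:ydens}
 f(\z)d\z=(1+o(1))|\det C|\,g(r_n)V(\varsigma)\,\widehat\psi(\y)e^{-H(\y)}d\y .
\end{equation}
By Jensen's inequality, $\int_{(0,1)^k}\widehat\psi$ is bounded away from zero. This proves (iii), and shows that $\y$ is conditionally tight.

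The same holds for $\X^*$, for which (i) is void and $\widehat\psi=1$. On bounded sets the two conditional densities of $\y$ are therefore within constant factors of $\widehat\psi\bm1_{\cP_n}$ and $\bm1_{\cP_n}$. Uniform integrability of $\widehat\psi$ gives contiguity in one direction, and the $L^1$ bound on $\log\widehat\psi$ gives it in the other.

\step{Failure of (i).} Suppose that \eqref{eq:FR} fails for $\bb$ and $S$. Put $J:=J(\bb)$ and $\bu:=\z^*(\bb)$. The columns of $C$ indexed by $J$ span the orthogonal complement of the $\ba_j$, $j\notin J$. So the indicator vector of $S^c$ can be written as $\bv+C_{\cdot J}\y_J^0$, with $\bv$ in the span of these $\ba_j$. For large $r$ let $\z^*:=\kappa\bu+\sigma(r)\bv$, where $\kappa\sim r/|\bu|$ is chosen so that $|\z^*|=r$. Put $t_j:=\ba_j^\top\z^*$ for $j\notin J$ and $t_j:=\frac12\ba_j^\top\z^*$ for $j\in J$. As $r\to\infty$ these thresholds are interior, $\z^*$ solves \eqref{eq:qp}, $\bth_J=\bm0$, and $\theta_j\asymp r$ for $j\notin J$.

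With $\varsigma=\sigma(r)$, the feasible set in $\y$ tends to $\{y_j>0,\ j\notin J\}$. If $u_i\ne0$, then $\widehat\ell_i\to\pm1$. If $u_i=0$, then
\[
 z_i/\varsigma\to\bm1\{i\notin S\}+C_{iJ}(\y_J-\y_J^0),
\]
which is a non-zero affine function. Hence $\widehat\psi$ converges almost everywhere to a finite limit. Near $\y_J=\y_J^0$ this limit is comparable to $\prod_{i\in S}|C_{iJ}(\y_J-\y_J^0)|^{-\gamma_i}$. The product depends on $\rank C_{S,J}$ variables and is homogeneous of degree $-\gamma(S)\le-\rank C_{S,J}$, so it is not locally integrable.

Fatou's lemma and \eqref{eq:ydens} give $\Pi_n/(g(r)V(\varsigma))\to\infty$, so (iii) fails. The conditional density of $\y$ then tends to zero almost everywhere. In the elliptical model $\y$ is tight with locally bounded densities. By Egorov's theorem the two laws are asymptotically singular. \QED

\proofof{Corollary}{co:law}
Take $K_n$ as in Step~2. By \eqref{eq:local}, \eqref{eq:main} and disjointness, both $\Pn$ and $\mathcal L(\widetilde\Z_n)$ dominate the measure
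\[
 (1-o(1))\sum_\chi\frac{T_\chi}{\sum_{\chi'}T_{\chi'}}\,\pk{\Z_\chi\in\cdot\cap\cR_\chi(M,K_n)}.
\]
Its mass tends to one as $n\to\infty$ and then $M\to\infty$. This proves the total variation statements under \eqref{eq:dens}. Tightness follows from the definition of $\cR_\chi$ and \eqref{eq:norm}. The coupling in Lemma~\ref{le:rad} gives the general case. \QED

\proofof{Theorem}{th:alpha}
We prove sufficiency of \eqref{eq:alpha} first, and then construct the counterexamples.

\step{Condition \eqref{eq:alpha} implies (a).} Suppose that (a) fails. Pass to a regular subsequence along which a fixed amount of mass of $w(r_n)(R-r_n)$ escapes to infinity and the weights in Corollary~\ref{co:law} converge. Along a further subsequence, some cascade of positive limiting weight has $w(r_n)|r_B-r_n|\to\infty$. Put $\ve:=1/w(r_B)$. The region of this cascade meets $\cP_n$, so $r_n\le r_B+O(\ve)$. Then \eqref{eq:G} forces
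\begin{equation}\label{eq:far}
 (r_B-r_n)/\ve\to+\infty .
\end{equation}
For a suitable $M_0$, the convex set
\[
 H_0:=\cP_n\cap\{|\z-\z_B|\le M_0\sigma_B,\ |\z|\le r_B+M_0\ve\}
\]
satisfies $\liminf\Pn(H_0\cap\{|\z|\ge r_B-M_0\ve\})>0$. Hence $\Pi_n=O(g(r_B)\mu(H_0))$. For each large $M$, and $n$ large, we construct a set
\begin{equation}\label{eq:goal}
 H'\subset\overline{\cP_n}\cap\{|\z|\le r_B-M\ve\}\qquad\text{with}\qquad\mu(H')\ge c\,\mu(H_0),
\end{equation}
where $c>0$ does not depend on $M$. Since $g$ is asymptotic to a decreasing function, this gives $\Pi_n\ge(c+o(1))e^Mg(r_B)\mu(H_0)$, a contradiction for large $M$. The ratios $|(\z_B)_i|/\sigma_B$ converge in $[0,\infty]$, and at least one limit is infinite.

\emph{Case 1: at least two limits are infinite.} Let $M\ge M_0$, and pick $\z\in H_0$ with $|\z|\ge r_B-M_0\ve$. By \eqref{eq:far}, the segment from $\z^*$ to $\z$ contains a point $\z'$ with $|\z'|=r_B-2M\ve$. Optimality of $\z^*$ gives $\z'^\top(\z-\z')\ge0$. Thus
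\[
 |\z-\z'|^2\le|\z|^2-|\z'|^2\le6M\sigma_B^2 .
\]
Let $H_1$ be the closed convex hull of $H_0\cup\{\z'\}$, and put $H':=\z'+\frac14(H_1-\z')\subset H_1$. Convexity of the norm gives the inclusion in \eqref{eq:goal}.

Since $H_1$ lies within $O(\sigma_B)$ of $\z_B$, two coordinates are constant on it up to a factor $1+o(1)$. By \eqref{eq:alpha}, the negative parts of the other $k-2$ exponents $\beta_i$ have sum less than one. Also $\max_{H'}|z_i|\le\max_{H_1}|z_i|\le7\max_{H'}|z_i|$ for every $i$. Lemma~\ref{le:conv}, applied to $H'$ and $H_1$, gives $\mu(H')\ge c\,\mu(H_1)\ge c\,\mu(H_0)$.

\emph{Case 2: exactly one limit is infinite.} After a permutation and a reflection of the coordinates, $(\z_B)_k>0$ and $(\z_B)_i=O(\sigma_B)$ for $i<k$. Then there is $M_1$ such that
\begin{equation}\label{eq:flat}
 |\z|\le z_k+M_1\ve\qquad\text{whenever }|\z-\z_B|\le(M_0+1)\sigma_B .
\end{equation}
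Let $M\ge M_0+M_1$. By \eqref{eq:far}, the polyhedron $\{A^\top\z\ge\bt_n,\ z_k\le r_B-3M\ve\}$ contains $\z^*$. A point $\z\in H_0$ can violate only its last inequality, and by at most $4M\ve$. By Lemma~\ref{le:cited}(i), $\z$ lies within $c_2M\ve$ of a point $\z'$ of the polyhedron. The set $\z'+(\cK\cap\{|\y|<M\ve\})$ lies in $\cP_n$ and contains an open ball of radius $c_3M\ve$. Here $c_2,c_3>0$ depend only on $A$.

Let $H'$ be the union of these balls over $\z\in H_0$. On $H'$ we have $z_k\le r_B-2M\ve$, and \eqref{eq:flat} applies because $\ve\ll\sigma_B$. This gives the inclusion in \eqref{eq:goal}. Take a maximal disjoint family of the balls. Their concentric enlargements by a factor depending only on $A$ cover $H_0$. The measure $\mu$ is doubling, being a product of the doubling measures $|x|^{\beta_i}dx$. So $\mu(H')\ge c\,\mu(H_0)$, and (a) is proved.

\step{Condition \eqref{eq:alpha} implies (b) and (c).} Here $F$ is general, and we write $\rho=\rho_n(\U)$. By \eqref{eq:rho},
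\[
 \Pi_n/\oF(r_n)=\mathbf E\{\oF(\rho)/\oF(r_n)\},\qquad \Psi_n(\lambda_n)=\mathbf E\{e^{-w(r_n)(\rho-r_n)}\}.
\]
The two integrands are uniformly equivalent on $\{w(r_n)(\rho-r_n)\le M\}$. For large $M$, the complement contributes an asymptotically small fraction of each expectation. For the first this follows from (a). For the second it follows from (a) applied to a unit exponential radius and the thresholds $w(r_n)\bt_n$. This proves (b).

Next, $\min_jX_j/t_{n,j}=R/\rho$, and (a) gives $\rho w(\rho)/\lambda_n\to1$ in conditional probability. Given $\U$, the variable $w(\rho)(R-\rho)$ is asymptotically unit exponential, uniformly in $\U$. This proves (c). It also proves the asymptotic independence, because the minimising index is a function of $\U$.

\step{Failure of (a).} Let $|S|\le k-2$ and $\gamma:=\sum_{i\in S}(1-2\alpha_i)\ge1$. Choose a unit vector $\bu$ whose zero coordinates are exactly those in $S$. Since $|S^c|\ge2$, there is a unit vector $\bv\perp\bu$ with $v_i\ne0$ for $i\in S$ and $|\bv_S|=|\bv_{S^c}|$. Changing the signs of $\bv_S$ gives a unit vector $\bv'$ orthogonal to both $\bu$ and $\bv$. Let $\ba_1,\ldots,\ba_{k-1}$ be the vertices of a non-degenerate simplex with centroid $\bu$ in $\{\ba\perp\bv:\ba^\top\bu=1\}$, and let $\ba_k:=2\bu+\bv$. The resulting $A$ is non-singular.

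Fix $b>0$. For large $r$ put $\sigma=\sigma(r)$ and
\[
 \z^*:=\sqrt{r^2-b^2\sigma^2}\,\bu+b\sigma\bv',\qquad t_j:=\ba_j^\top\z^*\quad(j<k),\qquad t_k:=r .
\]
Then $\bt/r\to(1,\ldots,1)^\top$ and $\ba_k^\top\z^*>t_k$. Also $\z^*=\sum_{j<k}\theta_j\ba_j$ with $\theta_j\sim r/(k-1)$. So $\z^*$ solves \eqref{eq:qp} and $r(\bt)=r$.

Substitute $\z=\z^*+\x/w(r)+\sigma\zeta\bv$ with $\x\perp\bv$. Then
\[
 \frac{|\z|^2-r^2}{2\sigma^2}=\sum_{j<k}\frac{\theta_j}r\,\ba_j^\top\x+\frac{|\x|^2}{2rw(r)}+\frac{\zeta^2}2 .
\]
On bounded sets, $z_i=\sigma((\zeta-b)v_i+o(1))$ for $i\in S$, and $z_i\sim ru_i$ otherwise. Hence, after division by a suitable constant $V_r$, the density of $(\x,\zeta)$ on $\{\X>\bt\}$ converges to
\[
 |\zeta-b|^{-\gamma}\,e^{-\bu^\top\x-\zeta^2/2}\prod_{j<k}\bm1\{\ba_j^\top\x>0\},
\]
locally uniformly off $\{\zeta=b\}$. As $\gamma\ge1$, Fatou's lemma gives $\pk{\X>\bt}/V_r\to\infty$. On the event $\{\X>\bt,\ w(r)(R-r)\le b^2/8\}$, the vector $\x$ is bounded and $|\zeta|\le b/2+o(1)$. This event therefore has probability $O(V_r)$. Taking $b=n$ and $r=r_n$ large enough, we obtain $w(r_n)(R-r_n)\to\infty$ in conditional probability. By Lemma~\ref{le:rad}, this construction works for every $F$.

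\step{Failure of (b) and (c).} Apply the construction to a unit exponential radius. Under the resulting conditional law $\mathbf Q_n$ we have $\rho-r_n\to\infty$ in probability. Choose $M_n\to\infty$ with $0<M_n\le r_n$ and $\mathbf Q_n(\rho-r_n\le M_n)\to0$, and thin the sequence so that $r_{n+1}\ge5r_n$. Define
\[
 w(x):=\frac12+\frac12\sum_n\Bigl(1-\frac{2|x-r_n|}{M_n}\Bigr)_+,\qquad \oF(x):=\exp\Bigl(-\int_0^xw\Bigr).
\]
Since $(1/w)'\to0$, this $F$ satisfies Assumption A1, and $\lambda_n=r_n$. The function $\Lambda_n(x):=e^x\oF(r_n+x)/\oF(r_n)$ is non-decreasing, and $\Lambda_n(M_n)\ge e^{M_n/4}$. So for this $F$
\[
 \frac{\Pi_n}{\Psi_n(\lambda_n)\oF(r_n)}=\int\Lambda_n(\rho-r_n)\,d\mathbf Q_n\to\infty ,
\]
and (b) fails.

The conditional law of $\U$ is now that under $\mathbf Q_n$, reweighted by the non-decreasing factor $\Lambda_n(\rho-r_n)$. Hence $\rho>r_n+M_n$ still holds with probability tending to one. By Lemma~\ref{le:rad}, $\rho/r_n\to1$ in conditional probability. Thus $w(\rho)=1/2$ with probability tending to one, and the overshoot in (c) converges to the exponential law with mean two. \QED

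\appendix
\section{Auxiliary results}
The first lemma collects what we need about the radius. The transfer between equivalent tails is also used in \cite{H}.

\begin{lem}\label{le:rad}
Suppose that Assumption A1 holds, and write $r'=(r^2+2x\sigma(r)^2)^{1/2}$.
\begin{enumerate}
\item[(i)] As $r\to\infty$, uniformly for bounded $x$,
\begin{equation}\label{eq:G}
 w(r)(r'-r)=x+o(1),\qquad w(r')\sim w(r),\qquad\sigma(r')\sim\sigma(r),\qquad g(r')\sim e^{-x}g(r).
\end{equation}
The function $g$ is asymptotic to a decreasing function. For every $K>0$, uniformly in $x\ge1$ and large $r$,
\begin{equation}\label{eq:potter}
 g(r')=O(x^{-K})g(r).
\end{equation}
\item[(ii)] There is a radius $R^\circ$ with $\pk{R^\circ>u}\sim\oF(u)$ and density asymptotic to $w\oF$. For non-negative thresholds with $|\bt_n|\to\infty$, replacing $R$ by $R^\circ$ changes $\pk{\X>\bt_n}$ by a factor $1+o(1)$. The two conditional laws can be coupled so that the directions agree with probability tending to one and $w(R)|R-R^\circ|\to0$ in probability.
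\item[(iii)] For such thresholds, $R/r_n\to1$ in probability conditionally on $\X>\bt_n$.
\end{enumerate}
\end{lem}

\noindent\textsc{Proof.} By the Balkema--de Haan representation \cite[Section~1.1]{Res}, $F$ is tail equivalent to the law of a radius $R^\circ$ whose hazard rate $w_\circ\sim w$ has an absolutely continuous reciprocal with $(1/w_\circ)'\to0$. This gives \eqref{eq:G}. The corresponding function $g_\circ\sim g$ satisfies $(\log g_\circ)'\sim-w_\circ$, so it is eventually decreasing. For $\ve>0$ and large $r$ we have $1/w_\circ(r+y)\le1/w_\circ(r)+\ve y$ for all $y\ge0$. Integration gives
\[
 g_\circ(r+s/w_\circ(r))\le(1+\ve s)^{-1/(2\ve)}g_\circ(r),\qquad s\ge0 .
\]
Since $w(r)(r'-r)\ge\sqrt{1+2x}-1$ once $rw(r)\ge1$, \eqref{eq:potter} follows.

By \eqref{eq:rho}, $\Pi_n=\mathbf E\oF(\rho_n(\U))$, and the conditional law of $\U$ has density $\oF(\rho_n(\cdot))/\Pi_n$ with respect to its unconditional law. As $\rho_n\ge r_n\to\infty$, tail equivalence changes both by a uniform factor $1+o(1)$. Given the direction, $w(\rho_n)(R-\rho_n)$ and $w(\rho_n)(R^\circ-\rho_n)$ converge to the unit exponential law, uniformly in the direction. A quantile coupling proves (ii).

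The set $\z^*+(\cK\cap\{|\y|<\ve r_n\})$ lies in $\cP_n$ and contains a ball with radius of order $\ve r_n$. So $\pk{\rho_n(\U)\le(1+\ve)r_n}\ge c_\ve>0$, and $\Pi_n\ge c_\ve\oF((1+\ve)r_n)$. Rapid variation of $\oF$ gives $\oF((1+2\ve)r_n)=o(\Pi_n)$, which proves (iii). \QED

\medskip The next estimate is a standard consequence of John's theorem.

\begin{lem}\label{le:conv}
Let $S\subset\{1,\ldots,k\}$ satisfy $\gamma:=\sum_{i\in S}(-\beta_i)_+<1$. Then, uniformly over convex bodies $H\subset\R^k$,
\[
 \int_H\prod_{i\in S}|z_i|^{\beta_i}d\z\asymp\vol(H)\prod_{i\in S}\bigl(\max_H|z_i|\bigr)^{\beta_i}.
\]
\end{lem}

\noindent\textsc{Proof.} After an affine change of variables, $H$ contains the unit ball and lies in the concentric ball of radius $k$. The functions $\widehat\ell_i:=z_i/\max_H|z_i|$ then belong to a fixed compact set of non-zero affine functions. So the averages of $|\widehat\ell_i|^{-\gamma}$ and of $\bigl|\log|\widehat\ell_i|\bigr|$ over $H$ are bounded. H\"older's inequality gives the upper bound and Jensen's inequality the lower bound. \QED

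\medskip Finally, we recall two classical results, due to Hoffman \cite{Hof} and Edmonds \cite{Ed}.

\begin{lem}\label{le:cited}
(i) For every matrix $G$ there is a constant $c_G$ such that, whenever the polyhedron $\{\y:G\y\le\bb\}$ is non-empty, its distance from any $\z$ is at most $c_G|(G\z-\bb)_+|$.

(ii) Let $(\bv_i)$ be a finite family of vectors, and let $x_i\ge0$ satisfy $\sum_{i\in S}x_i\le\rank\{\bv_i:i\in S\}$ for every $S$. Then $(x_i)$ is a convex combination of indicator vectors of linearly independent subfamilies, the empty one included.
\end{lem}

\end{document}
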